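\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\renewcommand{\hat}{\widehat}

\begin{document}
\title{The Computational Cost of Inference From Arbitrarily Sampled Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ users of $r$ unknown types compare pairs of $m$ items, and that each type follows its own Bradley-Terry model. For uniformly sampled pairs, efficient algorithms are known whose sample size is linear in $n+m$, up to logarithms and a polynomial in $r$. Exhaustive search does as well however the pairs are sampled. We study the cost of asking for efficiency and arbitrary sampling together. In the low-degree framework, this cost turns out to be larger than every power of $\log m$ and smaller than every power of $m$. Let $n=m$. With three types, we construct instances in which $m\,2^{2^{\Omega(\sqrt{\log\log m})}}$ comparisons cannot be told from coin flips by any polynomial of degree $\sqrt m$. Conversely, we give a polynomial-time algorithm that estimates the preference probabilities from $m^{1+o(1)}$ comparisons whenever $r=m^{o(1)}$. It allows adversarial sampling, and each type may follow any strongly stochastically transitive model. For $2^{2(\log m)^{1/4}}\le r\le m^{c}$, the lower and upper bounds both have the form $m\,r^{\Theta((\log m/\log r)^{\gamma})}$, with $\gamma=1/3$ and $\gamma=1/2$ respectively.
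\end{abstract}

\section{Introduction}

Much of what a recommender system knows about its users comes from choices between two items. The standard description of such choices is the Bradley-Terry (BT) model \cite{BT}, in which item $i$ has a score $\theta_i$ and
\[
\mathbb{P}[\text{$i$ is chosen over $j$}]=\frac{1}{1+e^{\theta_j-\theta_i}}.
\]
Users disagree, and each of them makes few comparisons, so data must be pooled across users with similar tastes. Wu, Xu, Srikant, Massouli\'e, Lelarge and Hajek \cite{Wu} studied this problem for $n$ users of $r$ hidden types and $m$ items. They summarize a user by the \emph{net-win vector}, which records wins minus losses for every item, and then cluster these vectors spectrally. For random bounded scores and uniformly sampled pairs, they need $r^2\max\{m,n\}$ comparisons in total, up to logarithmic factors.

In practice the pairs are far from uniform. A system selects them using earlier answers, and a user tends to weigh items that are close in his or her own ranking. In the second case a typical item wins as often as it loses, and the net-win vector carries almost no signal. The difficulty is not statistical: for every sampling distribution, exhaustive search learns to predict from $O(n\log r+rm\log m)$ comparisons. We ask whether an efficient algorithm can do the same, up to a polynomial in $r$ and the logarithms.

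Our first and main contribution is a negative answer in the low-degree framework. It holds already for three types, with a correctly specified BT model in which compared items differ in score by at most one. We build a comparison graph that can be wrapped around a long cycle in many unrelated ways. A user only compares items that are neighbors on the cycle. Every item then has nearly balanced wins and losses against essentially any set of opponents that one can name without knowing the wrapping.

Our second contribution shows that no construction can lose a power of $m$ when $r=m^{o(1)}$. We replace the net-win vector by \emph{local net-win vectors}, which count wins and losses separately near each of a few pivot items. These lead to an efficient forecasting algorithm that needs no link function, no bound on the scores, no separation between types and no assumption on the sampling.

Together, the two results place the sample complexity of efficient inference strictly between $m\,\mathrm{polylog}\,m$ and $m^{1+\Omega(1)}$. The lower bound is a theorem about polynomials. Its extension to all polynomial-time algorithms is a conjecture, which we state in Section~\ref{sec:setup}.

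\subsection{Related Work}

Mixtures of BT models were studied with tensor methods in \cite{OS} and with net-win vectors in \cite{Wu}. Low-rank score matrices were treated by nuclear norm relaxations in \cite{LN,Park,NOTX}. These guarantees depend on the size of the scores and on the regularity of the sampling. For example, the bound in \cite{Park} calls for about $b^2r(n+m)\log^2(n+m)$ comparisons if the scores are bounded by $b$ and no user-item pair is oversampled. Strongly stochastically transitive models, which have no link function, were analyzed for a single type in \cite{SBGW}.

Adversarial sampling goes back to Goldman, Rivest and Schapire \cite{GRS}, who studied matrices with few row types and total orders as two separate problems. Hazan, Kale and Shalev-Shwartz \cite{HKS} efficiently learn one ranking from $O(m\log^3m)$ arbitrary comparisons, and their method also learns matrices of small max-norm. Up to logarithms, it needs $nm$ comparisons if the users are treated separately, and $r(n+m^2)$ if the pairs are treated as columns.

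The data form a three-way tensor. For agnostic problems of this shape, efficient algorithms are believed to need about $m^{3/2}$ samples \cite{DLS,BM,FR}. Our model is correctly specified, and Theorem~\ref{thm:upper} shows that this barrier does not apply to it. The low-degree framework is developed in \cite{HS,KWB}, and its Poisson version in \cite{Kun}. It has been used to exhibit gaps for Gaussian clustering \cite{EGV}, including with missing data \cite{Even}. Those gaps are driven by a growing number of clusters, while ours is present with three.

Several tools are borrowed. The use of a graph with many projections onto a smaller one is inspired by the short code \cite{BGHMRS}. Our groups and the commutator calculation are those of Magnus \cite{MKS}. The choice of pivots combines ideas from distance oracles \cite{TZ} with the observation that a random walk cannot spread quickly for long \cite{ABS}. The forecasting step combines defensive forecasting \cite{VTS}, multicalibration \cite{HKRR} and the matrix exponential potential \cite{TRW}.

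\section{Problem setup}\label{sec:setup}

Each user $u\in[n]$ has a hidden type $z(u)\in[r]$. A user of type $k$ prefers $i$ to $j$ with probability $P^k_{ij}$. We assume that each $P^k$ is \emph{monotone}: there is a bijection $\rk_k:[m]\to[m]$ such that $P^k_{ij}\le P^k_{i'j}$ for all $j$ whenever $\rk_k(i)<\rk_k(i')$. This covers BT and Thurstone models with arbitrary scores, noiseless rankings, and all strongly stochastically transitive models.

The model is fixed in advance. In round $\tau=1,\dots,N$ a triple $(u_\tau,i_\tau,j_\tau)$ is presented. The outcome $R_\tau\in\{0,1\}$ equals one with conditional probability $p_\tau=P^{z(u_\tau)}_{i_\tau j_\tau}$. Under \emph{adversarial sampling}, the triple may depend on the model and on the whole past. Under \emph{i.i.d.\ sampling}, the triples are drawn from an arbitrary unknown distribution $\mu$. A learner has \emph{accuracy} $\epsilon$ if, for every model and every $\mu$, with probability at least $2/3$ it returns a function $\hat P$ with
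\[
\E_{(u,i,j)\sim\mu}\big|\hat P(u,i,j)-P^{z(u)}_{ij}\big|\le\epsilon .
\]
It is \emph{efficient} if $\hat P$ can be found and evaluated in polynomial time. We measure prediction because, under arbitrary sampling, neither the types nor the scores need be identifiable.

After rounding to multiples of $\epsilon/2$, a monotone matrix is determined by a ranking and by $O(1/\epsilon)$ thresholds per column. There are therefore $2^{O(n\log r+rm\log m/\epsilon)}$ rounded models. By Hoeffding's inequality, least squares over this set attains any fixed accuracy with $O(n\log r+rm\log m)$ comparisons.

For the lower bound we use a testing problem. Fix a set $\mathcal E$ of ordered pairs of items. The data are counts indexed by $(u,e,y)\in[n]\times\mathcal E\times\{\pm1\}$, where $y=1$ means that the first item of $e$ won. Under the null law $\mathbb Q$, the counts are independent Poisson variables of mean $\lambda_0=N/(2n|\mathcal E|)$, so all outcomes are fair coins. Under the planted law $\mathbb P$, a random function $\tilde c\ge0$ is drawn first, and the means are $\lambda_0\tilde c(u,e,y)$. We call $\mathbb P$ an \emph{$r$-type planting} if the following two conditions hold.
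\begin{enumerate}
\item For every value of $\tilde c$ there is a mixture of at most $r$ BT models with $\tilde c(u,ij,1)P^{z(u)}_{ji}=\tilde c(u,ij,-1)P^{z(u)}_{ij}$. Given their number, the comparisons are then an i.i.d.\ sample from this mixture, with $\mu(u,e)\propto\sum_y\tilde c(u,e,y)$.
\item With high probability, the average of $\tilde c$ is $1+o(1)$ and $\E_\mu|P^{z(u)}_{ij}-\frac12|\ge1/3000$.
\end{enumerate}

A learner that has accuracy $10^{-4}$ with $N/2$ comparisons distinguishes $\mathbb P$ from $\mathbb Q$. Indeed, train it on $N/2$ random comparisons and predict the others by the sign of $\hat P-\frac12$. Under $\mathbb Q$ the success rate is $\frac12+o(1)$. Under $\mathbb P$ it is at least $\frac12+\frac1{3000}-2\cdot10^{-4}-o(1)$, with probability at least $2/3-o(1)$.

The advantage of degree-$d$ polynomials in the counts is
\[
\Adv_d=\sup\{\E_{\mathbb P}f:\ \deg f\le d,\ \E_{\mathbb Q}f=0,\ \E_{\mathbb Q}f^2=1\}.
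\]
The \emph{low-degree conjecture} for a planting asserts that if $\Adv_{\sqrt m}=o(1)$, then no polynomial-time test has constant advantage. Statements of this kind are standard evidence of hardness \cite{KWB}, but they fail for some distributions \cite{HW,BHJK}. Neither of our theorems assumes the conjecture.

\subsection{Notation and Outline}

Vectors are row vectors, $e_a$ is a standard basis vector, and $\|X\|$ is the spectral norm. We write $\|Z\|_{L_j}=(\E|Z|^j)^{1/j}$, and $\log$ is to base two. The letter $C$ denotes absolute constants. High probability means probability $1-o(1)$ as $m\to\infty$.

Section~\ref{sec:main} contains the algorithm and the two theorems. Section~\ref{sec:hide} describes the hard instances, and Section~\ref{sec:local} explains local net-win vectors. Proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} lists what remains open.

\section{Algorithm and Main Results}\label{sec:main}

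We begin with the lower bound.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $n=m\to\infty$, and suppose that either
\begin{enumerate}
\item[(a)] $r\ge3$ and $N=m\,2^{\frac1{16}2^{\sqrt{\log\log m}}}$, or
\item[(b)] $2^{2(\log m)^{1/4}}\le r\le m^c$ and $N=m\,r^{c(\log m/\log r)^{1/3}}$.
\end{enumerate}
Then there is an $r$-type planting with $\Adv_{\sqrt m}=o(1)$.
\end{theorem}

Under the low-degree conjecture for these plantings, no efficient learner has accuracy $10^{-4}$ with $N/2$ comparisons. Part (a) then excludes $m\,\mathrm{polylog}\,m$ comparisons for three types. Part (b) shows that even if a factor $m^{o(1)}$ is allowed, no fixed power of $r$ can take the place of the $r^2$ in \cite{Wu}.

Algorithm~\ref{alg} gives the upper bound. It has an integer parameter $t\ge1$ and uses the quantities
\begin{gather*}
\beta=\frac{\epsilon^2}{512\,tr\log(4m)},\qquad \kappa=\frac{\epsilon\beta^t}{8t},\qquad G=\lceil16/\kappa\rceil,\qquad \Lambda=8(8m)^{1/t}\beta^{-t},\\
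\Delta=\lceil N/m\rceil,\qquad \sigma^2=16\Lambda\lceil N/n\rceil+48\Delta .
\end{gather*}
A \emph{slot} is an item together with a place, first or second, in a comparison. There are $2m$ slots. For a level $\lambda\in\{0,1/G,\dots,1\}$, let $\omega_\lambda(p)=\max\{0,1-G|p-\lambda|\}$. These functions sum to one on $[0,1]$.

\begin{algorithm}
\caption{Local Net-win Forecasting (round $\tau$)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 0: Splitting.} Replace a user by a fresh copy after every $\lceil N/n\rceil$ appearances, and a slot after every $\Delta$ appearances. Copies of slots are called \emph{nodes}, and $\bar x$ is the slot of node $x$. Let $\tilde u_\tau$, $x=x_\tau$ and $y=y_\tau$ be the current copies of the user, the first slot and the second slot.
\STATE \textbf{Step 1: Pivot weights.} Every node $x'$ carries a vector indexed by slots, equal to $e_{\bar x'}+\frac1{2m}\mathbf 1$ before its first use. Set
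\[
H^\tau_x=H^{\tau-1}_x+\tfrac1{2\Delta}H^{\tau-1}_y,\qquad H^\tau_y=H^{\tau-1}_y+\tfrac1{2\Delta}H^{\tau-1}_x,
\]
and leave the other vectors unchanged. For each slot $v$, let
\[
w_\tau(v)=\min\{H^{\tau-1}_x(v)+H^{\tau-1}_y(v),\ \Lambda H^\tau_x(v),\ \Lambda H^\tau_y(v)\}.
\]
\STATE \textbf{Step 2: Local net wins.} Let $h^\tau_x(v)$ be $H^\tau_x(v)$ rounded up to an integer power of two. Set
\[
\psi_\tau=\sum_v w_\tau(v)\left(\frac{e_{(x,v,h^\tau_x(v))}}{\sqrt{h^\tau_x(v)}}-\frac{e_{(y,v,h^\tau_y(v))}}{\sqrt{h^\tau_y(v)}}\right),\qquad
X_\tau=\frac1{2\sigma}\begin{pmatrix}0&e_{\tilde u_\tau}^\top\psi_\tau\\ \psi_\tau^\top e_{\tilde u_\tau}&0\end{pmatrix}.
\]
\STATE \textbf{Step 3: Forecasting.} Keep a matrix $Z_\lambda$, initially zero, for each level. Let $F(p)=\sum_\lambda\omega_\lambda(p)\Tr(e^{Z_\lambda}X_\tau)$. Forecast $\hat p_\tau=0$ if $F(0)\le0$, otherwise $\hat p_\tau=1$ if $F(1)\ge0$, and otherwise a zero of $F$. After seeing $R_\tau$, put $g_{\tau\lambda}=\omega_\lambda(\hat p_\tau)(R_\tau-\hat p_\tau)$ and add $g_{\tau\lambda}X_\tau-g_{\tau\lambda}^2X_\tau^2$ to $Z_\lambda$.
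\end{algorithmic}
\end{algorithm}

There are at most $2n$ user copies and $4m$ nodes, so the matrices have order at most $n'=2n+8m^2\log(16m)$. The algorithm is deterministic.

\begin{theorem}\label{thm:upper}
Let $m,n\ge2$, $\epsilon,\delta\in(0,\frac12]$ and $1\le t\le\log m$, and put $\Phi=r\log(4m)/\epsilon$. Suppose that
\[
N\ge\big(n+m^{1+1/t}\big)\,\Phi^{Ct}\log^2(n/\delta)
\]
for a sufficiently large constant $C$. Then Algorithm~\ref{alg} runs in time polynomial in $N$. For any $r$ monotone types and under adversarial sampling, with probability at least $1-\delta$,
\[
\frac1N\sum_{\tau=1}^N|\hat p_\tau-p_\tau|\le\epsilon .
\]
\end{theorem}

Under i.i.d.\ sampling, let $\hat P(u,i,j)$ be the average over $\tau$ of the forecast that round $\tau$ would have made for $(u,i,j)$. By convexity its expected error is at most $\epsilon+\delta$. Markov's inequality then gives an efficient learner of accuracy $3(\epsilon+\delta)$.

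For fixed $t$, $r$, $\epsilon$ and $\delta$, and for $n\ge m^{1+1/t}$, the cost per user is polylogarithmic. For $n=m$, $r\le m$ and fixed $\epsilon,\delta$, the choice $t=\lceil\sqrt{\log m/\log\Phi}\rceil$ gives
\[
N=m\,2^{O\left(\sqrt{\log m\,\log(r\log m)}\right)}.
\]
This is $m^{1+o(1)}$ if $r=m^{o(1)}$. For $r\ge\log m$ it is $m\,r^{O((\log m/\log r)^{1/2})}$, which should be compared with Theorem~\ref{thm:lower}(b).

\begin{remark}
The forecasts also recover the clusters when every triple has some chance of being sampled. Suppose that $\mu(u,i,j)\ge\gamma/(nm^2)$ for $i\ne j$, and that distinct types are at distance at least $\vartheta$ in the metric $m^{-2}\sum_{i\ne j}|P_{ij}-P'_{ij}|$. If $\hat P$ has error at most $\epsilon$, then all but $4\epsilon n/(\gamma\vartheta)$ users are estimated to within less than $\vartheta/4$.Two such users have the same type exactly when their estimates are closer than $\vartheta/2$.
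\end{remark}

\section{Hiding the Types}\label{sec:hide}

Comparing only neighbors in a ranking cancels the net wins. This alone is not enough, because the comparison graph may reveal which opponents of an item lie on the same side of it. We therefore need a graph that looks like a long cycle in many ways at once. We must also assign the comparisons to users without revealing their types.

\subsection{A graph with many projections}

Let $q$ be a power of two and let $s,D\ge2$ be integers. For a vector space $U$ over $\mathbb F_q$, let
\[
\Gamma(U)=\{1+u_1+\dots+u_D:\ u_j\in U^{\otimes j}\}.
\]
This is a group under tensor multiplication when terms of degree above $D$ are discarded. Let $\mathcal B(U)$ be the bipartite graph on two copies of $\Gamma(U)$ in which, for each $v\in U$, the left vertex $g$ is joined to the right vertex $g(1+v)$ by an edge with label $v$. The graph is simple, and each label occurs once at each vertex. Put
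\[
K=s^D+4s,\qquad V=\mathbb F_q^K,\qquad W=\mathbb F_q^{2s},\qquad L=q^{s^D},\qquad M=|\Gamma(V)|\le q^{2K^D}.
\]
The items will be the vertices of $\mathcal B(V)$. A linear map $a:V\to W$ induces a homomorphism $a_*:\Gamma(V)\to\Gamma(W)$, which is onto if $a$ is. It maps $\mathcal B(V)$ to $\mathcal B(W)$ and turns the label $v$ into $av$.

The degree of $\mathcal B(W)$ does not depend on $D$, but its components are very large.

\begin{lemma}\label{lem:comp}
Every connected component of $\mathcal B(W)$ has at least $L$ vertices on each side.
\end{lemma}

Write $|W|=2J$ and fix an Euler circuit in each component of $\mathcal B(W)$. The circuit visits each vertex $J$ times, and we number these visits by $[J]$. For an edge $f$, let $\nu_1(f)$ and $\nu_2(f)$ be the numbers of the visits that it joins at its left and right ends. Let $\dir(f)=1$ if $f$ is traversed from left to right, and $\dir(f)=-1$ otherwise.

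Each visit uses one edge of each direction. Hence $(\nu_1,\dir)$ is a bijection from the edges at a left vertex to $[J]\times\{\pm1\}$, and likewise $(\nu_2,\dir)$ at a right vertex. Finally, mark two edges of each circuit, one with $\cut(f)=1$ and one with $\cut(f)=-1$. All other edges have $\cut(f)=0$.

\subsection{Assigning comparisons to types}

A \emph{state} is a triple $(\nu,o,\chi)\in\mathcal S=[J]\times\{\pm1\}^2$. It selects a visit, a direction in which to read the circuit, and a marked edge at which to open the circuit. Let $\iota$ be the involution of $\mathcal S$ that negates $o$. The types are the pairs $k=(k_1,k_2)\in\mathcal S^2$, so their number is $r_0=4q^{4s}$. We write $\iota k=(\iota k_1,\iota k_2)$.

The hidden variables are a uniformly random linear map $a:V\to W$ and, for each item $x$, a uniformly random permutation $\pi_x$ of $\mathcal S$ commuting with $\iota$. They are all independent. Since $\iota$ has no fixed point, $\pi_x$ sends any given state to a uniformly random state. For an edge $e=(i,j)$ of $\mathcal B(V)$ with image $f=a_*e$, and an outcome $y=\pm1$, define
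\begin{equation}\label{eq:c}
\begin{split}
c_k(e,y)=r_0\sum_{\chi=\pm1}\frac{1-\chi\cut(f)}2\ &\ind{\pi_i(k_1)=(\nu_1(f),y\,\dir(f),\chi)}\\
\times\ &\ind{\pi_j(k_2)=(\nu_2(f),y\,\dir(f),\chi)}.
\end{split}
\end{equation}
This is the relative rate at which type $k$ reports the outcome $y$ on the pair $e$.

\begin{lemma}\label{lem:valid}
For every value of the hidden variables, $0\le c_k\le r_0$, $\sum_kc_k=r_0$, and $c_{\iota k}(e,y)=c_k(e,-y)$. Moreover, there are score vectors $\theta_k$ such that $\theta_{k,i}-\theta_{k,j}=y$ whenever $c_k((i,j),y)>0$.
\end{lemma}

Thus every type is consistent with a ranking, while the average over types is exactly uniform. The next lemma is the heart of the lower bound. Let $\langle\cdot,\cdot\rangle$ be the inner product obtained by averaging over $(e,y)$.

\begin{lemma}\label{lem:overlap}
Let $c$ and $c'$ be built from independent copies of the hidden variables. For all types $k,k'$, the overlap $Y=\langle c_k-1,c'_{k'}-1\rangle$ satisfies
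\[
|Y|\le r_0^2,\qquad \E Y=0,\qquad \E Y^2\le\frac{7r_0^4}{ML}.
\]
\end{lemma}

\begin{remark}
The analysis in \cite{Wu} rests on the fact that mean comparison vectors lie close to a fixed subspace of dimension $m-1$. Lemma~\ref{lem:overlap} shows that nothing of the kind holds here. For $k=k'$, $\E Y^2$ is the squared Frobenius norm of the covariance of $c_k$. So the projection of $c_k-1$ onto any fixed subspace of dimension $d$ has expected squared norm at most $r_0^2\sqrt{7d/(ML)}$.
\end{remark}

\section{Denoising using Local Net-win Vectors}\label{sec:local}

Suppose that the two items of a comparison are $\ell$ places apart in a ranking, and that a pivot $v$ lies within $O(\ell)$ places of them. Consider a bounded increasing function of the rank that does all of its increasing near $v$. It separates these two items by a constant, and it never puts any pair in the wrong order. It is therefore enough to find a nearby pivot for a small share of the comparisons, while using few pivots per item.

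The weights $w_\tau$ achieve the first goal without knowing the ranking or the types. Throughout this section we assume that $N\ge\max\{n,m/\beta\}$.

\begin{lemma}\label{lem:pivot}
Let $E$ be any set of at least $64t\beta N$ rounds, viewed as a graph on the slots. For $\tau\in E$, let $\mathcal N_\tau$ be the set of slots within $t$ steps of both $\bar x_\tau$ and $\bar y_\tau$ in this graph. Then
\[
\sum_{\tau\in E}\sum_{v\in\mathcal N_\tau}w_\tau(v)\ge2\beta^tN .
\]
\end{lemma}

The cap $\Lambda$ achieves the second goal.

\begin{lemma}\label{lem:feat}
The entries of $H^\tau_x$ are nondecreasing in $\tau$, are at least $1/(2m)$, and sum to at most $4$. Also,
\[
\sum_vw_\tau(v)\le8,\qquad\|\psi_\tau\|_2^2\le16\Lambda,\qquad\Big\|\sum_\tau\psi_\tau^\top\psi_\tau\Big\|\le48\Delta .
\]
For every $[-1,1]$-valued function $\phi$ of two slots, there is a vector $f$ with $\|f\|_2^2\le64m$ such that, for all $\tau$,
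\[
\psi_\tau f^\top=\sum_vw_\tau(v)\big(\phi(\bar x_\tau,v)-\phi(\bar y_\tau,v)\big).
\]
\end{lemma}

Let $S_\lambda=\sum_\tau g_{\tau\lambda}e_{\tilde u_\tau}^\top\psi_\tau$. Its rows are the users' local net-win vectors, computed from the forecast residuals at level $\lambda$. Step 3 keeps these matrices small whatever the outcomes are.

\begin{lemma}\label{lem:forecast}
For every level $\lambda$, $\|S_\lambda\|\le3\sigma\ln((G+1)n')$.
\end{lemma}

To prove Theorem~\ref{thm:upper} we show that inaccurate forecasts would force some $\|S_\lambda\|$ to be large.

\section{Proofs}\label{sec:proofs}

Theorem~\ref{thm:lower} is deduced from Lemmas~\ref{lem:valid} and \ref{lem:overlap}, and Theorem~\ref{thm:upper} from Lemmas~\ref{lem:pivot}--\ref{lem:forecast}. The lemmas are proved afterwards.

We use the moment forms of the Hoeffding and Bernstein inequalities. If $Y_1,\dots,Y_B$ are independent, centered and bounded in absolute value by $b$, then for $j\ge1$,
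\begin{equation}\label{eq:mom}
\Big\|\sum_lY_l\Big\|_{L_j}\le Cb\sqrt{jB},\qquad \Big\|\sum_lY_l\Big\|_{L_j}\le C\Big(\sqrt{j\textstyle\sum_l\E Y_l^2}+jb\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Parameters.} We choose $q,s,D$ so that, for large $m$,
\begin{equation}\label{eq:par}
M\le m^{1/6},\qquad r_0^4\le L^{1/8},\qquad N\le mL^{1/4},\qquad L\to\infty .
\end{equation}

In case (a), take $q=s=2$ and $D=\lfloor\sqrt{\log\log m}\rfloor-1$, so that $r_0=1024$. For $D\ge3$ we have $K\le2^{D+1}$, and therefore
\[
\log M\le2^{D^2+D+1}\le2^{(D+1)^2-3}\le\tfrac18\log m.
\]
Also $\log L=2^D\ge\frac142^{\sqrt{\log\log m}}$, which gives the rest of \eqref{eq:par}.

In case (b), take
\[
D=2,\qquad s=\Big\lfloor\Big(\frac{\log m}{22\log r}\Big)^{1/3}\Big\rfloor,\qquad \log q=\Big\lfloor\frac{\log r}{5s}\Big\rfloor .
\]
The lower bound on $r$ gives $5s\le\log r$, so $q\ge2$. The upper bound gives $s\ge160$ if $c$ is small. Hence $r_0\le q^{5s}\le r$ and $r_0^4\le q^{s^2/8}=L^{1/8}$. Since $K\le3s^2$, we have $\log M\le18s^4\log q\le\frac{18}5s^3\log r\le\frac16\log m$. Finally $\log L=s^2\log q\ge\frac s{10}\log r$, so \eqref{eq:par} holds for small $c$.

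\emph{The planting.} Take $B=\lfloor m/(2M)\rfloor\ge m/(4M)$ disjoint copies of $\mathcal B(V)$, with independent hidden variables. Let $\mathcal E$ be the set of all their edges, and define $c_k$ and $\theta_k$ copy by copy. Leftover items are never compared. Give each user an independent uniform $z_u\in\mathcal S^2$, and set
\[
\tilde c(u,e,y)=\sum_kA_{z_uk}\,c_k(e,y),
\]
where $A$ is the following doubly stochastic matrix. Let $\varrho=1/(1+\exp(-1))$ be the BT probability for a score gap of one.

In case (b), put $A_{kk}=\varrho$ and $A_{k,\iota k}=1-\varrho$ for every $k$. By Lemma~\ref{lem:valid}, a user with $z_u=k$ only compares pairs with $|\theta_{k,i}-\theta_{k,j}|=1$, and prefers the better item with probability $\varrho$. This is the BT model with scores $\theta_k$.

In case (a), use these rows only for one fixed pair $\{k_0,\iota k_0\}$, and let every other row be uniform on the remaining $r_0-2$ types. The remaining types form a set invariant under $\iota$, so their common intensity is even in $y$. This is the BT model with zero scores. There are thus three types in all.

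The average of $c_k$ over $(e,y)$ is a mean of $B$ independent variables in $[0,r_0]$, each with expectation one by \eqref{eq:c}. Since $r_0\le L\le M\le m^{1/6}$, Hoeffding's inequality shows that these averages are all $1+o(1)$ with high probability. So is the average of $\tilde c$. The pairs with score gap one have $\mu$-measure one in case (b), and $1/512+o(1)$ with high probability in case (a). As $(\varrho-\frac12)/512>1/3000$, we have an $r$-type planting.

\emph{The advantage.} Let $Q_0,Q_1,\dots$ be the orthonormal Charlier polynomials of the Poisson law with mean $\lambda_0$. Under the Poisson law with mean $\lambda_0b$, the expectation of $Q_j$ is $(\sqrt{\lambda_0}(b-1))^j/\sqrt{j!}$. Products of these polynomials form an orthonormal basis under $\mathbb Q$. Hence $\Adv_d^2$ is the sum of the squared $\mathbb P$-expectations of the products of degree $1,\dots,d$. Write each square using an independent copy $\tilde c'$. The multinomial theorem gives, as in \cite{Kun},
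\begin{equation}\label{eq:adv}
\Adv_d^2=\sum_{1\le j\le d}\frac{\E\Omega^j}{j!},\qquad\Omega=\lambda_0\sum_{u,e,y}(\tilde c-1)(\tilde c'-1)=\frac Nn\sum_u(AOA^\top)_{z_uz'_u}.
\end{equation}
Here $O_{kk'}$ is the average, over the $B$ copies, of the overlap in Lemma~\ref{lem:overlap}.

The entries of $O$ sum to zero, because $\sum_k(c_k-1)=0$. Since $A$ is doubly stochastic, the entries of $AOA^\top$ also sum to zero, and they are bounded by $O^*=\max_{k,k'}|O_{kk'}|$. Given $O$, the last sum in \eqref{eq:adv} therefore has independent centered terms. By \eqref{eq:mom},
\[
\|\Omega\|_{L_j}\le CN\sqrt{j/n}\,\|O^*\|_{L_j}.
\]
Lemma~\ref{lem:overlap} and \eqref{eq:mom} also give
\[
\|O^*\|_{L_j}\le\sum_{k,k'}\|O_{kk'}\|_{L_j}\le Cr_0^4\Big(\sqrt{\frac j{mL}}+\frac{jM}m\Big).
\]
For $j\le\sqrt m$ the second term is at most the first, because $M^2L\le\sqrt m$. Using $n=m$ and \eqref{eq:par}, we obtain
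\[
\|\Omega\|_{L_j}\le\frac{Cjr_0^4N}{m\sqrt L}\le CjL^{-1/8}.
\]
Since $j!\ge(j/3)^j$, we conclude that $\Adv_{\sqrt m}^2\le\sum_{j\ge1}(3CL^{-1/8})^j=o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Since $\Phi\ge\max\{6,t\}$, the quantities $1/\beta$, $1/\kappa$, $G$ and $\Lambda m^{-1/t}$ are at most $\Phi^{O(t)}$. So $N\ge\max\{n,m/\beta,G\}$. The lemmas of Section~\ref{sec:local} therefore apply, and each round involves polynomially many matrices of polynomial order.

\emph{Positions.} For a type $k$ and $\lambda\in[0,1]$, place the slots on a line as follows. The first slot of item $i$ has position $\rho_{k\lambda}=2\,\rk_k(i)$. The second slot of item $j$ has position $\rho_{k\lambda}=1+2|\{i:P^k_{ij}\le\lambda\}|$, which is nondecreasing in $\lambda$. By monotonicity, in a round whose user has type $k$,
\begin{equation}\label{eq:pos}
p_\tau>\lambda\iff\rho_{k\lambda}(\bar x_\tau)>\rho_{k\lambda}(\bar y_\tau).
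\end{equation}
The two positions differ by at least $1$ and at most $2m-1$.

\emph{Tests.} A \emph{class} is a triple $(k,\xi,\ell)$, where $k$ is a type, $\xi\in(0,1)$ is a multiple of $\epsilon/4$, and $\ell\in[1,2m)$ is a power of two. There are at most $4\Phi$ classes. For a given class and slots $v',v$, let $\phi_\lambda(v',v)$ be the truncation to $[-1,1]$ of
\[
\frac{\rho_{k\lambda}(v')-\rho_{k\xi}(v)}{2t\ell}.
\]
Define
\[
T_\tau=\ind{z(u_\tau)=k}\sum_\lambda\omega_\lambda(\hat p_\tau)\sum_vw_\tau(v)\big(\phi_\lambda(\bar x_\tau,v)-\phi_\lambda(\bar y_\tau,v)\big).
\]
Then $|T_\tau|\le16$, and $T_\tau$ is determined before $R_\tau$ is drawn. By the Azuma-Hoeffding inequality, outside an event of probability at most $4\Phi\exp(-\kappa^2N/128)\le\delta$, every class satisfies $\sum_\tau(p_\tau-R_\tau)T_\tau\le\kappa N$.

Let $f_\lambda$ be the vector that Lemma~\ref{lem:feat} assigns to $\phi_\lambda$, and let $\mathbf 1_k$ be the indicator vector of the user copies of type $k$. We have $nm\sigma^2\le96N(\Lambda m+n)$. So Lemma~\ref{lem:forecast} gives
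\[
\sum_\tau(R_\tau-\hat p_\tau)T_\tau=\sum_\lambda\mathbf 1_kS_\lambda f_\lambda^\top\le CG\sqrt{N(\Lambda m+n)}\,\ln((G+1)n')\le\kappa N,
\]
where the last step is the assumption on $N$. Thus, with probability at least $1-\delta$, every class satisfies
\begin{equation}\label{eq:small}
\sum_\tau(p_\tau-\hat p_\tau)T_\tau\le2\kappa N .
\end{equation}

\emph{A large error violates some test.} Suppose that $\sum_\tau|\hat p_\tau-p_\tau|>\epsilon N$. Then at least $\epsilon N/2$ rounds have $|\hat p_\tau-p_\tau|>\epsilon/2$. Assign each such round to a class $(k,\xi,\ell)$ for which
\begin{itemize}
\item $k=z(u_\tau)$;
\item $\xi$ lies strictly between $\hat p_\tau$ and $p_\tau$, with $|\xi-\hat p_\tau|\ge\epsilon/4$;
\item $\ell\le|\rho_{k\xi}(\bar x_\tau)-\rho_{k\xi}(\bar y_\tau)|<2\ell$.
\end{itemize}
Some class receives a set $E$ of at least $\epsilon N/(8\Phi)=64t\beta N$ rounds. We bound its sum in \eqref{eq:small} from below.

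Let $\tau\in E$ with $\hat p_\tau<\xi<p_\tau$. Every level with $\omega_\lambda(\hat p_\tau)>0$ has $\lambda<\xi$, because $1/G\le\epsilon/4$. Therefore, for all $v$,
\[
\phi_\lambda(\bar x_\tau,v)-\phi_\lambda(\bar y_\tau,v)\ge\phi_\xi(\bar x_\tau,v)-\phi_\xi(\bar y_\tau,v)\ge0 .
\]
If $v\in\mathcal N_\tau$, then both $\rho_{k\xi}(\bar x_\tau)$ and $\rho_{k\xi}(\bar y_\tau)$ are within $2t\ell$ of $\rho_{k\xi}(v)$. No truncation occurs, and the middle expression is at least $1/(2t)$. The case $p_\tau<\xi<\hat p_\tau$ is the same with the signs reversed. By Lemma~\ref{lem:pivot}, the rounds in $E$ contribute at least
\[
\frac\epsilon2\cdot\frac1{2t}\cdot2\beta^tN=4\kappa N .
\]

In any other round of type $k$, \eqref{eq:pos} shows that the term of level $\lambda$ in $(p_\tau-\hat p_\tau)T_\tau$ can be negative only if $p_\tau$ lies between $\lambda$ and $\hat p_\tau$. In that case $|p_\tau-\hat p_\tau|\le1/G$. These rounds together contribute at least $-16N/G\ge-\kappa N$. The total is at least $3\kappa N$, which contradicts \eqref{eq:small}. \qed

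\subsection{Proof of Lemma~\ref{lem:comp}}

The edge with label $0$ joins the two copies of a group element. Hence every component contains both copies of a coset of the subgroup $\Gamma_0$ generated by $\{1+w:w\in W\}$. We show that $|\Gamma_0|\ge L$.

Let $g=1+u+\cdots$ with $u\in W^{\otimes j}$, where dots denote terms of higher degree, and let $h=1+w$. Writing $[u,w]=uw-wu$, we have
\[
g^{-1}h^{-1}gh=1+g^{-1}h^{-1}(gh-hg)=1+[u,w]+\cdots .
\]
By induction, $\Gamma_0$ contains $1+[\cdots[[w_1,w_2],w_3]\cdots,w_D]$ for all $w_1,\dots,w_D\in W$. Multiplying such elements adds their degree-$D$ parts, and scalars can be absorbed in $w_1$. So $\Gamma_0$ contains $1+u$ for every $u$ in the linear span of these brackets.

Split a basis of $W$ into two halves of size $s$. Take $w_1$ from the first half and $w_2,\dots,w_D$ from the second. The only monomial of the bracket that begins with a letter of the first half is $w_1w_2\cdots w_D$. These $s^D$ brackets are therefore linearly independent, and $|\Gamma_0|\ge q^{s^D}$. \qed

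\subsection{Proof of Lemma~\ref{lem:valid}}

For each $\chi$, exactly one type makes both indicators in \eqref{eq:c} equal to one. The weights $(1-\chi\cut(f))/2$ are nonnegative and sum to one. This gives $\sum_kc_k=r_0$ and $0\le c_k\le r_0$. The identity for $\iota k$ holds because each $\pi_x$ commutes with $\iota$.

For $\chi=\pm1$, delete from each circuit the edge with $\cut=\chi$. Number the visits $1,2,\dots$ along the resulting trail, and let $\mathrm{pos}_\chi(g,\nu)$ be the number given to visit $\nu$ of the vertex $g$. Fix a type $k$. Give a left item $x$ the state $\pi_x(k_1)$ and a right item $x$ the state $\pi_x(k_2)$. If this state is $(\nu,o,\chi)$, set
\[
\theta_{k,x}=-o\cdot\mathrm{pos}_\chi(a_*x,\nu).
\]
Suppose that $c_k((i,j),y)>0$. Then $i$ and $j$ have the same $\chi$ and the same $o=y\,\dir(f)$, their visits are the two joined by $f$, and $\cut(f)\ne\chi$. So the position of $j$ minus the position of $i$ is $\dir(f)$. It follows that $\theta_{k,i}-\theta_{k,j}=o\,\dir(f)=y$. \qed

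\subsection{Proof of Lemma~\ref{lem:overlap}}

Condition on $a$ and $a'$. Write $Y=(M|V|)^{-1}\sum_eY_e$, where
\[
Y_e=\tfrac12\sum_y(c_k(e,y)-1)(c'_{k'}(e,y)-1).
\]
We have $|Y_e|\le r_0^2$. Each product of indicators in \eqref{eq:c} has expectation $1/r_0$, so $\E c_k(e,y)=1$ and $\E Y_e=0$.

The variable $Y_e$ depends only on the permutations at the two ends of $e$. For an end $x$, put $Y^x_e=\E[Y_e\mid\pi_x,\pi'_x]$. Disjoint edges give independent variables. Distinct edges with a common end $x$ give variables that are independent given $\pi_x,\pi'_x$. Hence
\begin{equation}\label{eq:var}
\E[Y^2\mid a,a']\le\frac{r_0^4}{M|V|}+\frac1{M^2}\sum_x\E\Big[\Big(\frac1{|V|}\sum_{e\ni x}Y^x_e\Big)^2\ \Big|\ a,a'\Big].
\end{equation}

Suppose that $(a,a'):V\to W\times W$ is onto and that $a_*x$ is not an end of a marked edge. We claim that the inner sum in \eqref{eq:var} vanishes. Say that $x$ is a left vertex, the other case being symmetric. Let $e$ be the edge at $x$ with label $v$, and let $\pi_x(k_1)=(\nu,o,\chi)$. Averaging \eqref{eq:c} over the permutation at the other end gives
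\[
\E[c_k(e,y)\mid\pi_x]-1=2J\,\ind{\nu_1(f)=\nu,\ \dir(f)=yo}-1,
\]
where $f$ is the edge at $a_*x$ with label $av$. This is a function $\gamma_y(av)$ of $av$ alone. Its average over $W$ is zero, because $(\nu_1,\dir)$ is a bijection. The corresponding factor for $c'$ is some function $\gamma'_y(a'v)$. For uniform $v$, the vectors $av$ and $a'v$ are independent and uniform. So $\sum_v\gamma_y(av)\gamma'_y(a'v)=0$ for each $y$, which proves the claim.

By a union bound over the nonzero linear functionals on $W\times W$, the map $(a,a')$ fails to be onto with probability at most $q^{4s-K}=1/L$. If it is onto, then the fibers of $a_*$ have equal size. By Lemma~\ref{lem:comp}, at most a fraction $2/L$ of the $2M$ items are then mapped to an end of a marked edge.

The expected number of nonzero terms in the sum over $x$ is therefore at most $6M/L$, and each term is at most $r_0^4$. Since $|V|\ge L$, averaging \eqref{eq:var} gives $\E Y^2\le7r_0^4/(ML)$. \qed

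\subsection{Proof of Lemma~\ref{lem:pivot}}

We use the bounds on $H$ from Lemma~\ref{lem:feat}, whose proof does not depend on this one. A \emph{walk} of length $j\ge0$ consists of nodes $a_0,\dots,a_j$ and rounds $\tau_1<\dots<\tau_j$ such that round $\tau_l$ joins $a_{l-1}$ and $a_l$. Its \emph{source} is the slot $\bar a_0$, and its \emph{mass} is $(2\Delta)^{-j}$. We need two facts.
\begin{enumerate}
\item[(i)] The walks with source $v$ that end at $x$ and use only rounds up to $\tau$ have total mass at most $H^\tau_x(v)$. This follows from Step 1 by induction on $\tau$.
\item[(ii)] The extensions of a walk to length $t$ have total mass at most the mass of that walk. This holds because each node is in at most $\Delta$ rounds.
\end{enumerate}

We first find many walks inside $E$. Let $b=\lfloor8\beta N/m\rfloor$, so that $b\ge4\beta N/m\ge2\beta\Delta$. Put $E_0=E$. Obtain $E_{l+1}$ from $E_l$ by deleting, for each node, the first $b$ rounds of $E_l$ that contain it, or all of them if there are fewer. Each step deletes at most $4mb\le32\beta N$ rounds, so $|E_{t-1}|\ge32\beta N\ge4mb$.

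At each of its nodes, a round of $E_{l+1}$ is preceded by at least $b$ rounds of $E_l$. Building walks backwards from $E_{t-1}$, we get at least $4mb^t$ walks of length $t$ in $E$. Their total mass is at least $4m\beta^t$.

Call such a walk, with source $v$, \emph{early} if $H^{\tau_l}_{a_l}(v)<\frac18\beta^tH^N_{a_l}(v)$ for some $l\ge1$. Fix $x$ and $v$, and apply (i) at the last $\tau$ with $H^\tau_x(v)<\frac18\beta^tH^N_x(v)$. Together with (ii), this shows that the early walks have total mass at most
\[
\tfrac18\beta^t\sum_{x,v}H^N_x(v)\le2m\beta^t .
\]
The remaining walks have mass at least $2m\beta^t$.

Take one of the remaining walks. Since $H^N_{a_t}(v)/H^N_{a_0}(v)\ge1/(8m)$, some step $l$ has $H^N_{a_l}(v)\ge(8m)^{-1/t}H^N_{a_{l-1}}(v)$. As the walk is not early,
\[
\Lambda H^{\tau_l}_{a_l}(v)\ge(8m)^{1/t}H^N_{a_l}(v)\ge H^{\tau_l-1}_{a_{l-1}}(v).
\]
The other two terms in the definition of $w_{\tau_l}(v)$ satisfy the same lower bound. So $w_{\tau_l}(v)\ge H^{\tau_l-1}_{a_{l-1}}(v)$, and also $v\in\mathcal N_{\tau_l}$.

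Charge the walk to $(\tau_l,v)$ and to the direction in which it crosses this round. By (i) and (ii), each direction receives mass at most $w_{\tau_l}(v)/(2\Delta)$. The sum in the lemma is therefore at least $\Delta\cdot2m\beta^t\ge2\beta^tN$. \qed

\subsection{Proof of Lemma~\ref{lem:feat}}

A vector $H_x$ starts with entries at least $1/(2m)$ and with sum $2$, and it is increased at most $\Delta$ times. By induction its sum never exceeds $2+\Delta\cdot4/(2\Delta)=4$. Hence $\sum_vw_\tau(v)\le8$. For both nodes $x$ of round $\tau$ we have $w_\tau(v)\le\Lambda h^\tau_x(v)$, so $\|\psi_\tau\|_2^2\le2\Lambda\sum_vw_\tau(v)\le16\Lambda$.

For any vector $f$, the Cauchy-Schwarz inequality gives
\[
(\psi_\tau f^\top)^2\le16\sum_{x\in\{x_\tau,y_\tau\}}\sum_v\frac{w_\tau(v)}{h^\tau_x(v)}\,f(x,v,h^\tau_x(v))^2 .
\]
Fix $(x,v,h)$, and consider the rounds that contain $x$ and have $h^\tau_x(v)=h$. In each of them,
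\[
w_\tau(v)\le H^{\tau-1}_x(v)+2\Delta\big(H^\tau_x(v)-H^{\tau-1}_x(v)\big)\quad\text{and}\quad H^\tau_x(v)\le h.
\]
So these weights sum to at most $3\Delta h$. It follows that $\sum_\tau(\psi_\tau f^\top)^2\le48\Delta\|f\|_2^2$.

Finally, given $\phi$, take $f(x,v,h)=\sqrt h\,\phi(\bar x,v)\,\ind{h\le h^N_x(v)}$. The stated identity is immediate. Summing a geometric series in $h$ gives $\|f\|_2^2\le\sum_{x,v}2h^N_x(v)\le4\sum_{x,v}H^N_x(v)\le64m$. \qed

\subsection{Proof of Lemma~\ref{lem:forecast}}

The matrix $4\sigma^2\sum_\tau X_\tau^2$ is block diagonal, with blocks $\sum_\tau\|\psi_\tau\|_2^2\,e_{\tilde u_\tau}^\top e_{\tilde u_\tau}$ and $\sum_\tau\psi_\tau^\top\psi_\tau$. By Lemma~\ref{lem:feat}, both have norm at most $\sigma^2$. So $\|\sum_\tau X_\tau^2\|\le\frac14$ and $\|X_\tau\|\le\frac12$.

We have $|g_{\tau\lambda}|\le1$, and $\exp(b-b^2)\le1+b$ for $|b|\le\frac12$. Recall the Golden-Thompson inequality $\Tr\,e^{Z+Z'}\le\Tr(e^Ze^{Z'})$ for symmetric matrices. It shows that round $\tau$ increases the potential $\sum_\lambda\Tr\,e^{Z_\lambda}$ by at most
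\[
\sum_\lambda g_{\tau\lambda}\Tr(e^{Z_\lambda}X_\tau)=(R_\tau-\hat p_\tau)F(\hat p_\tau)\le0 .
\]
The potential starts at no more than $(G+1)n'$. So the largest eigenvalue of each final $Z_\lambda$ is at most $\ln((G+1)n')$.

The largest eigenvalue of $\sum_\tau g_{\tau\lambda}X_\tau$ equals $\|S_\lambda\|/(2\sigma)$, and it exceeds that of $Z_\lambda$ by at most $\frac14$. This proves the lemma with room to spare. In particular, it is enough to compute the traces in Step 3 to additive accuracy $1/N$, which adds at most $1$ to the potential and takes polynomial time. \qed

\section{Conclusions}\label{sec:conc}

Under arbitrary sampling, clustered preferences can be inferred efficiently from an almost linear number of comparisons. In the low-degree framework, a linear number times a polylogarithmic factor is not enough, even for three types. Both facts concern how many directions per item must be kept in place of the single net-win coordinate.

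The two bounds do not meet. For large $r$ the exponent of $\log m/\log r$ lies between $1/3$ and $1/2$. For bounded $r$ the gap is wider, and we have no superlinear lower bound for two types. It would also be valuable to derive Theorem~\ref{thm:lower} for all efficient algorithms from a standard average-case assumption. Finally, the constants in Algorithm~\ref{alg} are far too large for direct use, and we have not tested local net-win vectors on data.

\end{document}
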